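# A Short Convergence Proof of the Modified Spectral Gradient Projection Method for Lipschitz Monotone Equations With Convex Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Zheng, Yang and Liang proved that their modified spectral gradient projection (MSGP) method satisfies $\liminf\|F(x_k)\|=0$ when $F$ is monotone and Lipschitz continuous and has a zero in the closed convex constraint set. We give a short direct proof under the same assumptions, taking the algorithm in the form used in their analysis. The line search of the method is a test on an angle, and one expansion of a square shows that its step sizes are bounded below by a constant. Each iteration therefore lowers the squared distance to a solution by at least a fixed multiple of $\|F(x_k)\|^2$, and summation finishes the proof. The argument needs no bounds on the iterates or function values, no subsequences and no contradiction. It also gives the stronger conclusion $\sum_k\|F(x_k)\|^2<\infty$.

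**INDEX TERMS** Monotone equations, derivative free method, spectral gradient method, projection method, line search, global convergence.

## I. INTRODUCTION

We consider the constrained system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous and $\Omega$ is closed and convex. The solution set $S$ of (1) is assumed to be non-empty throughout.

Solodov and Svaiter [2] solved monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Zhang and Zhou [3] combined this step with the spectral step size of Barzilai and Borwein [4], and Yu et al. [5] treated convex constraints. Zheng, Yang and Liang [1] then changed both the spectral parameter and the line search. Their main result [1, Theorem 8] is that the resulting method, MSGP, satisfies $\liminf\|F(x_k)\|=0$.

The proof in [1] follows the usual pattern for these methods. It bounds the iterates and the residuals, shows that the trial steps tend to zero, and derives a contradiction from the assumption that the residuals stay away from zero. Ou and Li [6] gave a unified analysis for several line searches. Recent proofs on the same pattern, for other line searches, were given by Jin, Wang and Deng [7] and by Hamiss, Alshahrani and Syed [8].

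Quantitative arguments are also known for other line searches. A uniform lower bound on the step size is stated in [7, Lemma 4.3]. Kimiaei, Shabani and Breuß [9] obtained the best-iterate residual rate $O(k^{-1/2})$ for unconstrained Lipschitz monotone equations. These are the closest results to ours. Bounding a backtracking step through the Lipschitz constant is much older; see Khobotov [10]. The principle that a small relative error forces an acute angle underlies the hybrid projection-proximal method of Solodov and Svaiter [11].

Our contribution is to apply this principle to the line search of MSGP, where it reduces the theorem of [1] to one inequality per iteration. Apart from the non-expansiveness of the projection, everything used is proved here.

Section II states the algorithm, and Section III states the convergence results. Section IV compares the argument with earlier ones, and Section V concludes. The proofs are in Section VI. We write $\|\cdot\|$ for the Euclidean norm and $F_k$ for $F(x_k)$.

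## II. ALGORITHM

Let $P_\Omega(x)$ be the point of $\Omega$ nearest to $x$. We need one classical property.

**Proposition 1** ([12]): If $\Omega$ is non-empty, closed and convex, then $\|P_\Omega(x)-P_\Omega(y)\|\le\|x-y\|$ for all $x,y\in\mathbb R^n$.

The search direction of MSGP is

$$d_k=-\beta_kF_k,\qquad \beta_0=1,\qquad \beta_k=\theta_k\gamma_k\quad(k\ge1). \tag{2}$$

The first factor is

$$\theta_k=1-\mu\,\frac{(d_{k-1}^TF_k)^2}{\|d_{k-1}\|^2\max\{\|F_{k-1}\|,\|F_k\|\}^2}. \tag{3}$$

The second is a Barzilai–Borwein quotient formed from the previous trial point $z_{k-1}$. With $s=z_{k-1}-x_{k-1}$ and $y=F(z_{k-1})-F_{k-1}+\nu s$, we allow either of

$$\gamma_k=\frac{s^Ty}{\|y\|^2}\qquad\text{or}\qquad\gamma_k=\frac{\|s\|^2}{s^Ty}. \tag{4}$$

**Algorithm MSGP**

*Step 1 (Initialization):* Fix $\mu,\rho\in(0,1)$, $\nu,\lambda,\sigma>0$, $\varepsilon\ge0$ and $x_0\in\mathbb R^n$. Put $k=0$.

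*Step 2 (Stopping test):* Stop if $\|F_k\|\le\varepsilon$.

*Step 3 (Direction):* Form $d_k$ by (2)–(4).

*Step 4 (Line search):* Let $\alpha_k$ be the first $\alpha$ in the list $\lambda,\lambda\rho,\lambda\rho^2,\dots$ for which $w=F(x_k+\alpha d_k)$ is non-zero and satisfies

$$-w^Td_k\ge\sigma\alpha\|w\|\|d_k\|. \tag{5}$$

Put $z_k=x_k+\alpha_kd_k$.

*Step 5 (Projection):* Put

$$x_{k+1}=P_\Omega\!\left(x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}\,F(z_k)\right).$$

*Step 6 (Update):* Increase $k$ by one and return to Step 2.

Three points about this statement should be recorded.

1. The sign in (5) and the vector $y$ are those used in the proofs of [1], namely in (31) and (21)–(22) there. In the text available to us, the displayed algorithm omits the minus sign and has $F_{k-1}-F_k$ in place of $F(z_{k-1})-F_{k-1}$. These must be misprints. For $F(x)=x$ on $\Omega=\mathbb R$, with $x_0=1$ and $\lambda=\sigma=\nu=1/2$, either one alone produces a line search that never ends.
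2. The first quotient in (4) is the one displayed in [1], while the second matches the bounds proved there. We cover both. In (3), any number at least $\|F_k\|$ may replace the maximum.
3. Step 5 is undefined when $F(z_k)=0$, so Step 4 rejects such trial points. This changes no run on which the original algorithm is defined.

## III. CONVERGENCE ANALYSIS

The hypotheses are those of [1].

**Assumption 2:** There is $L>0$ with $\|F(x)-F(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$.

**Assumption 3:** $(F(x)-F(x'))^T(x-x')\ge0$ for all $x,x'\in\mathbb R^n$.

The following lemma bounds the two scalars chosen in each iteration.

**Lemma 4:** Under Assumptions 2 and 3, Algorithm MSGP is well defined, and in every iteration

$$\Gamma_1\le\beta_k\le\Gamma_2,\qquad \alpha_k\ge a,$$

where

$$\Gamma_1=\min\Big\{1,\frac{(1-\mu)\nu}{(\nu+L)^2}\Big\},\qquad \Gamma_2=\max\Big\{1,\frac1\nu\Big\},\qquad a=\min\Big\{\lambda,\frac{\rho}{\sqrt{\sigma^2+L^2\Gamma_2^2}}\Big\}.$$

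The bound on $\alpha_k$ has a geometric explanation. Since $d_k$ is a positive multiple of $-F_k$, test (5) asks that the cosine of the angle between $w$ and $F_k$ be at least $\sigma\alpha$. For small $\alpha$, Lipschitz continuity makes this angle acute, with sine at most $L\Gamma_2\alpha$. The test is therefore passed once $(\sigma\alpha)^2+(L\Gamma_2\alpha)^2\le1$.

**Theorem 5:** Let Assumptions 2 and 3 hold, let $x^*\in S$, and put $c=\sigma a^2\Gamma_1>0$. Every iteration of Algorithm MSGP satisfies

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-c^2\|F_k\|^2. \tag{6}$$

If the algorithm does not stop, then

$$\sum_{k=0}^\infty\|F_k\|^2\le\frac{\|x_0-x^*\|^2}{c^2},\qquad\text{and hence}\qquad\lim_{k\to\infty}\|F_k\|=0.$$

Theorem 5 contains [1, Theorem 8]. It has two further consequences.

**Corollary 6:** Under the hypotheses of Theorem 5, if $\varepsilon>0$, the algorithm stops after at most $\|x_0-x^*\|^2/(c\varepsilon)^2$ iterations. If it does not stop, then $\{x_k\}$ converges to a point of $S$.

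## IV. COMPARISON WITH EARLIER PROOFS

Two ingredients are shared with [1]: the bounds on $\beta_k$, and the hyperplane estimate that goes back to [2]. The following steps of [1] are no longer needed:

- the sufficient descent lemma;
- the boundedness of $\{x_k\}$, $\{F_k\}$, $\{d_k\}$ and $\{z_k\}$;
- the limit $\alpha_k\|d_k\|\to0$, obtained from a sum of fourth powers;
- the bound on $F$ at rejected trial points;
- the contradiction argument, whose step size estimate depends on an assumed lower bound for $\|F_k\|$.

They are all replaced by the single line (7) below. The saving comes from the factor $\|w\|$ in (5). In [1] this factor is bounded by a constant, which requires control of the whole sequence. In (7) it is absorbed by the term $\|w\|^2$ that appears on expanding $\|w-F_k\|^2$.

The line searches in [7]–[9] have $\|d_k\|^2$ on the right-hand side, with the factor $\|w\|$ truncated or absent. For such tests, the guaranteed distance from $x_k$ to the hyperplane is quadratic in $\|d_k\|$ and in general involves $1/\|F(z_k)\|$, which must be estimated separately. For (5), that distance is at least $\sigma\alpha_k^2\|d_k\|$, so Lemma 4 gives (6) at once.

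Some results in [7] and [8] hold for merely continuous monotone $F$. Our argument uses Lipschitz continuity, as does the theorem of [1].

## V. CONCLUSION

For a solvable Lipschitz monotone equation on a closed convex set, the convergence of MSGP follows from a constant lower bound on the step size and a telescoping sum. The same inequality gives square-summable residuals, an explicit iteration bound and convergence of the iterates. The formulas (3) and (4) enter only through the bounds on $\beta_k$, so the proof applies to any rule that keeps $\beta_k$ in a compact subinterval of $(0,\infty)$.

## VI. PROOFS OF THE MAIN RESULTS

### A. A PROOF OF LEMMA 4

*Proof:* We use induction on $k$. Step 2 ensures $F_k\ne0$, and the bounds on $\beta_0=1$ are clear. For $k\ge1$, the previous iteration gives $d_{k-1}\ne0$ and $s=\alpha_{k-1}d_{k-1}\neq0$. Assumptions 3 and 2 give $s^Ty\ge\nu\|s\|^2$ and $\|y\|\le(\nu+L)\|s\|$. Together with the Cauchy–Schwarz inequality, these yield

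$$\frac{\nu}{(\nu+L)^2}\le\frac{s^Ty}{\|y\|^2}\le\frac{\|s\|^2}{s^Ty}\le\frac1\nu,\qquad 1-\mu\le\theta_k\le1 .$$

Hence $\Gamma_1\le\beta_k\le\Gamma_2$.

Now let $0<\alpha\le(\sigma^2+L^2\Gamma_2^2)^{-1/2}$ and $w=F(x_k+\alpha d_k)$. By Assumption 2,

$$\|w-F_k\|^2\le L^2\Gamma_2^2\alpha^2\|F_k\|^2\le(1-\sigma^2\alpha^2)\|F_k\|^2 .$$

In particular $w\ne0$. Expanding the left-hand side gives

$$2w^TF_k\ \ge\ \|w\|^2+\sigma^2\alpha^2\|F_k\|^2\ \ge\ 2\sigma\alpha\|w\|\|F_k\|. \tag{7}$$

Multiplied by $\beta_k/2$, this is (5). Every such $\alpha$ is thus accepted, so the line search ends. Either $\alpha_k=\lambda$, or $\alpha_k/\rho$ was rejected and so exceeds $(\sigma^2+L^2\Gamma_2^2)^{-1/2}$. In both cases $\alpha_k\ge a$. $\square$

### B. A PROOF OF THEOREM 5

*Proof:* Put $u=F(z_k)/\|F(z_k)\|$ and $\delta=u^T(x_k-z_k)$, so that $x_{k+1}=P_\Omega(x_k-\delta u)$. By (5) and Lemma 4,

$$\delta=-\alpha_ku^Td_k\ge\sigma\alpha_k^2\|d_k\|\ge c\|F_k\|.$$

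Since $F(x^*)=0$, Assumption 3 gives $u^T(z_k-x^*)\ge0$, that is, $u^T(x_k-x^*)\ge\delta$. As $x^*\in\Omega$, Proposition 1 yields

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\delta\,u^T(x_k-x^*)+\delta^2\le\|x_k-x^*\|^2-\delta^2 .$$

This proves (6). Summing (6) over $k$ gives the remaining assertions. $\square$

### C. A PROOF OF COROLLARY 6

*Proof:* Each completed iteration has $\|F_k\|>\varepsilon$, so by (6) it lowers $\|x_k-x^*\|^2$ by at least $c^2\varepsilon^2$. This gives the iteration bound.

If the sequence is infinite, it is bounded by (6) and so has a cluster point $\hat x$. Since $x_k\in\Omega$ for $k\ge1$ and $F_k\to0$, we have $\hat x\in S$. Applying (6) with $x^*=\hat x$ shows that $\|x_k-\hat x\|$ is non-increasing, and hence $x_k\to\hat x$. $\square$
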